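\documentclass[12pt]{article}
\usepackage[text={17cm,24cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Approximate deconvolution of covariance matrix inverses and the speed--accuracy trade-off in Cadzow iterations for harmonic signals}
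\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cadzow iterations with weight matrices $\A$ and $\B$ approximate a time series in the norm defined by the matrix convolution $\A\ast\B$. Maximum likelihood would require $\A\ast\B$ to be the inverse covariance matrix of the noise. We determine the price of approaching this requirement. The noise is stationary with a positive analytic spectral density, the signal is a sum of a fixed number of well-separated undamped complex harmonics, and the length $N$ is large. For any window length and any positive definite weights fixed in advance, the worst-case small-noise risk after $k$ iterations exceeds the Cram\'er--Rao bound by a relative amount of at least $c\log^2(k+1)/k^2$. Explicit weights attain this order for $k\le\sqrt N$ and, when $N$ is even, for $k\le e^{cN}$. We also show that if $\A\ast\B$ approximates the inverse covariance matrix with relative error $\eps$, then the local contraction factor of the iterations is at least $1-C\eps$. For even $N$ we construct such approximations, with contraction factor at most $1-c\eps$, down to exponentially small $\eps$.
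\end{abstract}

\section{Introduction}

Let $\A=(a_{j,j'})$ and $\B=(b_{l,l'})$ be Hermitian positive definite matrices of sizes $L\times L$ and $K\times K$, indexed from zero, and put $N=L+K-1$. Their convolution $\A\ast\B$ is the $N\times N$ matrix whose $(n,n')$ entry is the sum of $a_{j,j'}b_{l,l'}$ over $j+l=n$, $j'+l'=n'$. Its generating function is the product of the generating functions of $\A$ and $\B$.

For $y\in\CC^N$, let $Hy=(y_{j+l})$ be the $L\times K$ trajectory matrix, and let $\cH=H\CC^N$ be the space of Hankel matrices. We equip $\CC^{L\times K}$ with the inner product $\ip XY_{\A,\B}=\tr(Y^*\A X\B^\top)$. Expanding the trace gives the identity of Golyandina and Zhigljavsky \cite[Theorem 1]{GZ},
\begin{equation}\label{eq:norm}
\|Hy\|_{\A,\B}^2=y^*(\A\ast\B)y .
\end{equation}

Fix a rank $r<\min(L,K)$. A \emph{Cadzow iteration} with weights $\A,\B$ is the map $\Phi=H^{-1}P_\cH P_rH$. Here $P_r$ selects a nearest matrix of rank at most $r$, and $P_\cH$ is the orthogonal projector onto $\cH$, both in the norm $\|\cdot\|_{\A,\B}$.

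We call $(\A,\B)$ an \emph{$\eps$-deconvolution} of a matrix $\W$ if, in the sense of quadratic forms,
\[
(1-\eps)\W\preceq\A\ast\B\preceq(1+\eps)\W .
\]
The matrix of interest is $\W=\Sig^{-1}$, where $\Sig$ is the covariance matrix of a stationary noise.

Our question is how close to the accuracy of maximum likelihood the iterations can come, and how quickly, when $L$, $\A$ and $\B$ are chosen in the best way. We answer it for long series, noise with a positive analytic spectral density, and sums of $r$ well-separated undamped complex harmonics. The weights may depend on the noise law and on the planned number $k$ of iterations, but not on the data. We prove that the smallest worst-case excess of the small-noise risk over the Cram\'er--Rao bound has order
\[
\log^2(k+1)/k^2 .
\]
The lower bound holds for all $k$. The upper bound holds for $k\le\sqrt N$, and for $k\le e^{cN}$ if $N$ is even.

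The paper is arranged as follows. Section 2 reviews earlier work and states the assumptions. Section 3 expresses accuracy and speed through the linearized iteration, and Section 4 collects the required properties of $\Sig^{-1}$. In Section 5 we prove that accurate weights force slow convergence (Theorem~\ref{th:slow}). In Section 6 we construct $\eps$-deconvolutions with the best possible order of speed (Theorem~\ref{th:deconv}). Section 7 contains the result for $k$ iterations (Theorem~\ref{th:law}), and Section 8 gives conclusions.

\section{Motivation: the choice of weights in the matrix form of HSLRA}

\subsection{Earlier work}

Suppose that we observe $s+\sigma\xi$, where $Hs$ has rank $r$ and the noise $\xi$ has mean zero and covariance matrix $\Sig$. Estimation of $s$ is a problem of Hankel structured low-rank approximation (HSLRA); see the review \cite{GU}. For Gaussian noise, maximum likelihood means least squares with the weight matrix $\W=\Sig^{-1}$.

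The iterations of Cadzow \cite{Cadzow} are much simpler, as each costs one singular value decomposition. The first of them is singular spectrum analysis (SSA). The unweighted iterations are not optimal even in white noise \cite{DeMoor}, and weights were introduced to reduce the loss \cite{GiZ15,GiZ16,ZG17}. By \eqref{eq:norm}, the ideal weights would satisfy $\A\ast\B=\W$. For white noise this equation has no positive definite solution \cite{ZGG,GZ}. Obstructions for autoregressive noise were found in \cite{GZ}, where it is concluded that one has to settle for approximate solutions. How good these can be is not determined there.

For white noise, approximate solutions are obtained by perturbing a singular exact one \cite{GiZ15,ZG17}. In numerical comparisons of several such diagonal weights, Zvonarev and Golyandina \cite{ZG17} observed that smaller limiting errors came with slower convergence. We show that, for the model below, no choice of weights avoids this effect, and we find its order.

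Our criteria are standard. First-order errors of SSA are studied in \cite{G10,Nek}, and local rates of alternating projections in \cite{LM,AC}. Methods that change the algorithm itself, such as Gauss--Newton \cite{ZG18} and gradient \cite{WCWW} iterations, are outside our scope.

\subsection{The model and the measure of accuracy}\label{sec:model}

The following assumptions hold throughout.

The noise has covariance matrix $\Sig=(\gamma_{n-n'})$, where $\gamma_j=\int_0^1f(\omega)e^{2\pi\ii j\omega}d\omega$. The spectral density $f$ is even, $1$-periodic, positive and real-analytic. This covers all stationary autoregressive and invertible ARMA models.

Let $t\in\mathbb R^N$ have the entries $t_n=(n-\frac{N-1}2)/N$, $0\le n<N$. For real $x$, put $e_x=(e^{2\pi\ii xt_n})_n$, and let $|x|_N$ be the distance from $x$ to $N\mathbb Z$. The class of signals is
\[
\cS=\Big\{\,\sum_{i=1}^r c_ie_{x_i}:\ c_i\in\CC\setminus\{0\},\ \ |x_i-x_j|_N\ge\Delta\ \text{ for } i\ne j\Big\}.
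\]
Thus the frequencies $x_i/N$ are separated by $\Delta/N$. We fix any $\Delta\ge\Delta_0(f,r)$ and assume $N\ge N_0(f,r,\Delta)\ge 2r\Delta$, where $\Delta_0$ and $N_0$ are sufficiently large.

For $\hat s_k=\Phi^k(s+\sigma\xi)$, define the \emph{excess risk}
\[
\cE_k(s)=\lim_{\sigma\to0}\sigma^{-2}\,\mathsf E\,(\hat s_k-s)^*\W(\hat s_k-s)-2r,
\qquad \cE_\infty(s)=\lim_{k\to\infty}\cE_k(s).
\]
The number $2r$ is the complex dimension of the set of series of rank $r$. For circular Gaussian noise, it is the Cram\'er--Rao bound for this risk in the model of all such series, and maximum likelihood attains it as $\sigma\to0$. Our proofs use only the covariance of $\xi$.

Positive constants $c,C$, and those implied by $O(\cdot)$, may change from line to line. In lemmas they depend only on $f$ and $r$; in theorems they may also depend on $\Delta$. They never depend on $N$, $L$, $\A$, $\B$, $s$ or $k$.

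\section{Accuracy and speed via the linearized iteration}

On $\CC^N$ we use the inner products $\ip yz=z^*y/N$ and $\ip yz_\W=z^*\W y/N$. Their norms are equivalent, since $(\min f)\I\preceq\Sig\preceq(\max f)\I$. The Hilbert--Schmidt norm $\|\cdot\|_\HS$ refers to $\ip\cdot\cdot_\W$ and is equivalent to the Frobenius norm. Norms, inner products and distances of $L\times K$ matrices refer to $(\A,\B)$ unless stated otherwise. Products of vectors are entrywise, $u\otimes v=uv^\top$, and primes on functions denote derivatives.

We have $He_x=u_x\otimes v_x$, where
\[
u_x=\big(e^{2\pi\ii x(j-\frac{L-1}2)/N}\big)_{j=0}^{L-1},\qquad
v_x=\big(e^{2\pi\ii x(l-\frac{K-1}2)/N}\big)_{l=0}^{K-1}.
\]
For $s\in\cS$, let $\cU=\spn\{u_{x_i}\}$ and $\cV=\spn\{v_{x_i}\}$. The tangent space at $Hs$ to the matrices of rank $r$ is $T_s=\cU\otimes\CC^K+\CC^L\otimes\cV$. Put
\[
V_x=\spn(e_x,e_x'),\qquad V_s=V_{x_1}+\dots+V_{x_r},\qquad R_s=H^{-1}P_\cH P_{T_s}H .
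\]
Let $P_s$ and $\Pi_s$ be the projectors onto $V_s$ that are orthogonal with respect to $\W$ and $\A\ast\B$, respectively.

\begin{lemma}\label{lem:lin}
The derivative of $\Phi$ at $s$ is $R_s$. This operator is self-adjoint with respect to $\A\ast\B$, its spectrum lies in $[0,1]$, and its fixed space is $V_s$. Its largest eigenvalue $\rho_s$ below $1$ satisfies
\begin{equation}\label{eq:gap}
1-\rho_s=\min_{y\notin V_s}\frac{\dist^2(Hy,T_s)}{\dist^2(Hy,HV_s)}
\le\frac{\dist^2(\Xi,\cH)}{\dist^2(\Xi,HV_s)}\qquad\text{for all }\Xi\in T_s\setminus HV_s .
\end{equation}
Moreover, $\cE_k(s)=\|R_s^k-P_s\|_\HS^2$ and $\cE_\infty(s)=\|\Pi_s-P_s\|_\HS^2$.
\end{lemma}

\begin{proof}
At a point of a smooth manifold, the derivative of the nearest-point map is the orthogonal projector onto the tangent space \cite{LM}. Hence $R_s$ is the derivative of $\Phi$. As a compression of an orthogonal projector, it is self-adjoint with spectrum in $[0,1]$.

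Its fixed space is $H^{-1}(T_s\cap\cH)$. We have $Hy\in T_s$ exactly when $p^\top(Hy)q=0$ for all coefficient vectors $p\in\CC^L$, $q\in\CC^K$ of polynomials that vanish at the points $e^{2\pi\ii x_i/N}$. The products of such polynomials span all polynomials of degree below $N$ with double zeros at these points. So the fixed space is $V_s$; compare \cite[Theorem 2.3]{ZG18}.

The equality in \eqref{eq:gap} is the Rayleigh principle. The inequality is the same principle for $P_{T_s}P_\cH P_{T_s}$, which has the same non-zero eigenvalues as $R_s$.

Finally, $\|H(\Phi(y)-s)\|\le2\|H(y-s)\|$ for all $y$. By dominated convergence, $\cE_k(s)=\|R_s^k\|_\HS^2-2r$. Since $R_s^kP_s=P_s$, this equals $\|R_s^k-P_s\|_\HS^2$. Also $R_s^k\to\Pi_s$.
\end{proof}

We call $\rho_s$ the \emph{local contraction factor}. When it is close to $1$, the slowest component of the linearized error needs about $1/(1-\rho_s)$ iterations to decrease by a factor $e$.

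To compare projectors, let $P$ be an orthogonal projector and $D$ a positive definite operator. The projector $\Pi$ with the same range that is orthogonal for $\ip{D\,\cdot}{\cdot}$ satisfies
\begin{equation}\label{eq:proj}
\Pi-P=(PDP)^{-1}PD(I-P),
\end{equation}
where the inverse is taken on the range of $P$.

\section{Inverse autocovariance matrices and harmonics}

\subsection{Elementary estimates}

\begin{lemma}\label{lem:elem}
Let $y\in\spn(e_x,e_x',e_x'')$ and $z\in V_\nu$. Then $\max_n|y_n|\le C\|y\|$,
\[
|\ip yz|\le C\|y\|\|z\|/|x-\nu|_N,\qquad
\|\W y-y/f(x/N)\|\le CN^{-1/2}\|y\| .
\]
\end{lemma}

\begin{proof}
The Gram matrix of $1,t,t^2$ has a positive definite limit. So $y=p(t)e_x$ for a quadratic polynomial $p$ with coefficients $O(\|y\|)$, which gives the first estimate.

The sum of $e^{2\pi\ii(x-\nu)n/N}$ over any interval of integers has modulus at most $N/(2|x-\nu|_N)$. Summation by parts gives the second estimate.

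Since $\gamma_j$ decays exponentially,
$(\Sig y)_n=f(x/N)y_n+O\big((N^{-1}+e^{-c\min(n,N-n)})\|y\|\big)$.
Multiplication by $\W/f(x/N)$ gives the third estimate.
\end{proof}

In particular, for large $\Delta$ the spaces $V_{x_i}$ are almost orthogonal in both inner products.

Let $F(x)$ be a finite sum of exponentials $e^{\ii\kappa x}$ with vector coefficients and real exponents $|\kappa|\le\tau$. We then say that $F$ has type $\tau$. For $\tau=\pi$, the classical interpolation formula \cite[Chapter 11]{Boas} reads
\[
F'(x)=\frac4\pi\sum_{n\in\mathbb Z}\frac{(-1)^n}{(2n+1)^2}\,F\big(x+n+\tfrac12\big).
\]
After rescaling, it gives Bernstein's inequality $\sup\|F'\|\le\tau\sup\|F\|$. For type $\pi$ and $\ell>0$, it also gives
\begin{equation}\label{eq:bern}
\|F'(x)\|\le\pi\sup_{|\nu-x|\le\ell}\|F(\nu)\|+C\ell^{-1}\sup_{\nu\in\mathbb R}\|F(\nu)\| .
\end{equation}

\subsection{The generating function of $\W$ and orthogonal bases of harmonics}

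We use the following facts on orthogonal polynomials on the unit circle \cite{Simon}. By the Christoffel--Darboux formula,
\begin{equation}\label{eq:CD}
\sum_{n,n'}\W_{n,n'}\,\zeta^n\eta^{n'}=\frac{\mathsf a(\zeta)\mathsf a(\eta)-\tilde{\mathsf a}(\zeta)\tilde{\mathsf a}(\eta)}{1-\zeta\eta},
\qquad\tilde{\mathsf a}(\zeta)=\zeta^N\mathsf a(1/\zeta),
\end{equation}
where $\tilde{\mathsf a}$ is the orthonormal polynomial of degree $N$ for the weight $f$. The polynomial $\mathsf a$ is real and has no zeros in the closed unit disc. Conversely, any such polynomial $\mathsf a$ of degree at most $N$ satisfies \eqref{eq:CD} for the density $|\mathsf a(e^{2\pi\ii\omega})|^{-2}$ (the Bernstein--Szeg\H{o} case).

By Baxter's theorem \cite[Theorem 5.2.1]{Simon}, a positive density with absolutely summable Fourier coefficients has absolutely summable partial autocorrelations. The Szeg\H{o} recursion then gives $c\le|\mathsf a|\le C$ on the unit circle, uniformly in $N$.

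The next lemma uses the nodes of the Szeg\H{o} quadrature formula.

\begin{lemma}\label{lem:nodes}
For every $x$ there are real numbers $\nu_j$, $-N/2<j\le N/2$, with $\nu_0=x$, such that the vectors $\hat e_j=e_{\nu_j}/\|e_{\nu_j}\|_\W$ form an orthonormal basis for $\ip\cdot\cdot_\W$, and
\[
|\ip y{\hat e_j}_\W|\le C\|y\|/(1+|j|)\qquad\text{for all } y\in V_x .
\]
\end{lemma}

\begin{proof}
Write $e^{-\pi\ii x}\mathsf a(e^{2\pi\ii x/N})=\alpha(x)e^{-\pi\ii\psi(x)}$, with $\alpha>0$ and $\psi$ real and smooth. Since $\mathsf a$ has no zeros in the disc, $\psi(x+N)=\psi(x)+N$. Formula \eqref{eq:CD} becomes
\[
\ip{e_x}{e_\nu}_\W=\alpha(x)\alpha(\nu)\,\frac{\sin\pi(\psi(x)-\psi(\nu))}{N\sin(\pi(x-\nu)/N)} .
\]
Letting $\nu\to x$ gives $\|e_x\|_\W^2=\alpha^2\psi'$, so $c\le\psi'\le C$. Define $\nu_j$ by $\psi(\nu_j)=\psi(x)+j$. Then the $e_{\nu_j}$ are orthogonal and $|\nu_j-x|_N\ge c|j|$. Differentiating the displayed formula in $x$ gives $|\ip{e_x'}{e_{\nu_j}}_\W|\le C/|j|$ for $j\neq0$.
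\end{proof}

\section{Slow convergence for statistically accurate weights}

\begin{theorem}\label{th:slow}
Under the assumptions of Section~\ref{sec:model}, let $\min(L,K)>r$ and let $\A,\B$ be any Hermitian positive definite matrices.

\emph{(a)} We have
\[
\inf_{s\in\cS}(1-\rho_s)\le C\,\Big(\sup_{s\in\cS}\cE_\infty(s)\Big)^{1/2}.
\]

\emph{(b)} If $(\A,\B)$ is an $\eps$-deconvolution of $\W$, then $1-\rho_s\le C\eps$ for every $s\in\cS$.
\end{theorem}

The idea of the proof is that $He_x'=u_x'\otimes v_x+u_x\otimes v_x'$ is a Hankel matrix, and accurate weights force each of its two summands to be almost Hankel. This produces directions in $T_s$ that the iterations hardly change. We need three lemmas.

Put $G=N\Sig(\A\ast\B)$, so that $\ip{Hy}{Hz}=\ip{Gy}z_\W$. We say that $G$ is \emph{$\eps$-scalar with profile $\lambda$} if $\lambda$ is a smooth real function such that, for all real $x$,
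\begin{equation}\label{eq:scalar}
|\lambda(x)|\le1,\quad|\lambda'(x)|\le\eps,\quad
\|Gy-\lambda(x)y\|\le\eps\|y\|\ \text{ for } y\in\spn(e_x,e_x',e_x'').
\end{equation}
Multiplying $\A$ by a positive number does not change $\Phi$, so we may rescale $G$. In the three lemmas, $\eps>0$ is smaller than a constant depending on $f$ and $r$.

\begin{lemma}\label{lem:scalar}
Suppose that $\max_x\|Ge_x\|=1$, and that $\dist(Gy,V_x)\le\eps\|Gy\|$ for all $x$ and all $y\in V_x$. Then $G$ is $C\eps$-scalar with a profile satisfying $\max\lambda\ge1-C\eps$.
\end{lemma}

\begin{proof}
Let $g_0(x)=\bar e_x\,(Ge_x)$ and $g_1(x)=\bar e_x\,(G(te_x))$. These functions have type $2\pi$, and $g_0'=2\pi\ii(g_1-tg_0)$. We have $\|g_0\|\le1$, and Bernstein's inequality for $Ge_x$ gives $\|g_1\|\le\frac12$.

Let $Q$ be the orthogonal projector onto $\{1,t\}^\perp$. By assumption, $\|Qg_0\|\le\eps$ and $\|Qg_1\|\le\eps$. Bernstein's inequality gives $\|Qg_0'\|\le2\pi\eps$, and hence $\|Q(tg_0)\|\le2\eps$.

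Write $g_0=h+h_1t+Qg_0$, where $h(x)=\ip{Ge_x}{e_x}$. Then $Q(tg_0)=h_1Q(t^2)+O(\eps)$, so $h_1=O(\eps)$. Therefore $Ge_x-h(x)e_x=O(\eps)$. This function has type $3\pi$, so its first two derivatives are also $O(\eps)$. Moreover, $1-C\eps\le\max|h|\le1$.

Since $\ip{Ge_x}{e_x}_\W\ge0$, we have $h=|h|+O(\eps)$. Now substitute $Ge_x=he_x+O(\eps)$ and $Ge_x'=h'e_x+he_x'+O(\eps)$ into $\ip{Ge_x'}{e_x}_\W=\ip{e_x'}{Ge_x}_\W$. This gives $h'=O(\eps)$, and then $h''=O(\eps)$ by Bernstein's inequality. The function $\lambda=\operatorname{Re}h$ has the required properties.
\end{proof}

For fixed $x$ we drop the subscript and write $u'=au+u_1$ and $v'=bv+v_1$. Here $u_1\perp u$ with respect to $\A$, and $v_1\perp v$ with respect to $\B$. Put
\[
X=u_1\otimes v,\qquad Y=u\otimes v_1,\qquad Z=u_1\otimes v_1 .
\]
Then $He'=(a+b)He+X+Y$ is an orthogonal decomposition.

The product form of the weights enters through the following identities. For any $\tilde u$, $\tilde v$ and any matrix $M$ of rank one,
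\begin{equation}\label{eq:prod}
\ip{\tilde u\otimes v}M\ip{u\otimes\tilde v}M=\ip{He}M\ip{\tilde u\otimes\tilde v}M,\qquad
\|\tilde u\otimes v\|\,\|u\otimes\tilde v\|=\|He\|\,\|\tilde u\otimes\tilde v\| .
\end{equation}

\begin{lemma}\label{lem:split}
If $G$ is $\eps$-scalar and $\lambda(x)\ge\frac12$, then $\dist^2(X,\cH)\le C\eps$.
\end{lemma}

\begin{proof}
By \eqref{eq:scalar}, $\|He\|\ge c$ and $\|He'\|\le C$. Hence $|a+b|$, $\|X\|$, $\|Y\|$ and $\|Z\|$ are bounded. In the basis of Lemma~\ref{lem:nodes}, expand
\[
y=e'-(a+b)e=\sum_jd_j\hat e_j,\qquad |d_j|\le C/(1+|j|),\qquad Hy=X+Y .
\]
We shall divide this sum into two parts that approximate $X$ and $Y$.

Let $\Gamma_{ij}=\ip{H\hat e_i}{H\hat e_j}$. By \eqref{eq:scalar} at the point $\nu_i$,
\begin{equation}\label{eq:gram}
\Gamma_{ii}\le C,\qquad\sum_{j\ne i}|\Gamma_{ij}|^2\le C\eps^2 .
\end{equation}
Since $|\Gamma_{ij}|=|\Gamma_{ji}|$, we may restrict the next sum to $|j|\ge|i|$ at the cost of a factor $2$. The Cauchy--Schwarz inequality then gives
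\begin{equation}\label{eq:off}
\sum_{i\ne j}|d_id_j\Gamma_{ij}|\le C\eps\sum_i(1+|i|)^{-3/2}\le C\eps .
\end{equation}

Let $p_j,q_j,z_j$ be the inner products of $X,Y,Z$ with $H\hat e_j$, and let $m_j=\min(|p_j|,|q_j|)$. Then $m_0=0$. By \eqref{eq:prod} and \eqref{eq:scalar},
\[
m_j^2\le|p_jq_j|\le C|\Gamma_{0j}z_j|,\qquad
p_j+q_j=\lambda(x)d_j+\theta_j,\qquad\sum_j|\theta_j|^2\le C\eps^2 .
\]
We claim that
\begin{equation}\label{eq:min}
\sum_j|d_j|m_j\le C\eps .
\end{equation}

Let $J=\{j:0<|j|\le\eps^{-2}\}$. By \eqref{eq:gram}, the off-diagonal part of $(\Gamma_{ij})_{i,j\in J}$ has bounded Frobenius norm. So this Gram matrix has bounded operator norm, and $\sum_J|z_j|^2\le C\|Z\|^2\le C$. It follows that $\sum_J|p_jq_j|\le C\eps$. Since $m_j|p_j+q_j|\le2|p_jq_j|$, we obtain
\[
\tfrac12\sum_J|d_j|m_j\le2\sum_J|p_jq_j|+\sum_Jm_j|\theta_j|\le C\eps+C\eps^{3/2}.
\]
For $|j|>\eps^{-2}$ we use $m_j\le C|\Gamma_{0j}|^{1/2}$ and H\"older's inequality:
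\[
\sum_{|j|>\eps^{-2}}|d_j|m_j\le C\Big(\sum_{|j|>\eps^{-2}}|j|^{-4/3}\Big)^{3/4}\Big(\sum_{j\ne0}|\Gamma_{0j}|^2\Big)^{1/4}\le C\eps^{1/2}\eps^{1/2}.
\]
This proves \eqref{eq:min}.

Let $y_1$ be the sum of the terms $d_j\hat e_j$ with $|p_j|\ge|q_j|$, and let $y_2=y-y_1$. Then $X-Hy_1=Hy_2-Y$. As $X\perp Y$,
\[
\|X-Hy_1\|^2=\ip{X-Hy_1}{Hy_2-Y}=\ip X{Hy_2}+\ip{Hy_1}Y-\ip{Hy_1}{Hy_2}.
\]
The first two terms are $O(\eps)$ by \eqref{eq:min}, and the third is $O(\eps)$ by \eqref{eq:off}.
\end{proof}

For a short window, $X$ is itself small, and Lemma~\ref{lem:split} alone says little about $\rho_s$. Second derivatives allow us to treat all windows at once.

\begin{lemma}\label{lem:slow}
Let $G$ be $\eps$-scalar, and let $s\in\cS$ satisfy $\lambda(x_i)\ge\frac34$ for all $i$. Then $1-\rho_s\le C\eps$.
\end{lemma}

\begin{proof}
We work at $x=x_1$. Let $u_2$ and $v_2$ be the components of $u''$ and $v''$ orthogonal to $u$ and $v$. Put
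\[
X_2=u_2\otimes v+2bX,\qquad Y_2=u\otimes v_2+2aY .
\]
Then $He''=\kappa He+X_2+Y_2+2Z$ for a scalar $\kappa$. The four terms are orthogonal, so all are bounded. The matrices
\[
\Xi_1=X-Y,\qquad\Xi_2=X_2-Y_2
\]
belong to $T_s$. By \eqref{eq:gap}, it suffices to show that both are within $C\sqrt\eps$ of $\cH$, and that one of them is at distance at least $c$ from $HV_s$.

\emph{Distance to $\cH$.} Let $P^\perp=I-P_\cH$ and $F(\nu)=P^\perp(u_\nu'\otimes v_\nu)$, so that $F(x)=P^\perp X$. The function $F$ has type $\pi$, and $\|F(\nu)\|\le\|He_\nu'\|\le C$ for all $\nu$. For $|\nu-x|\le1/(4\eps)$ we have $\lambda(\nu)\ge\frac12$, so $\|F(\nu)\|\le C\sqrt\eps$ by Lemma~\ref{lem:split}. By \eqref{eq:bern}, $\|F'(x)\|\le C\sqrt\eps$.

Since $He$, $He'$ and $He''$ are Hankel matrices, $P^\perp Y=-P^\perp X$ and
\[
P^\perp\Xi_1=2F(x),\qquad
2F'(x)=P^\perp(u''\otimes v-u\otimes v'')=P^\perp\Xi_2-2(a+b)F(x).
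\]
So both $\Xi_1$ and $\Xi_2$ are within $C\sqrt\eps$ of $\cH$.

\emph{Distance to $HV_x$.} This space is spanned by $He$ and $X+Y$. By \eqref{eq:scalar},
\[
\|X+Y\|=\dist(He',\CC He)\ge c,\qquad\dist(He'',HV_x)\ge c .
\]
Put $\mu=\min(\|X\|,\|Y\|)$. Then $\|Z\|\le C\mu$, and
\[
\dist(\Xi_1,HV_x)=2\|X\|\|Y\|/\|X+Y\|\in[\mu,2\mu].
\]
In particular, the angle between the lines $\CC(X+Y)$ and $\CC(X-Y)$ is $O(\mu)$. Changing the sign of the component in $u\otimes v^\perp$ is an isometry. Therefore
\[
\dist(\Xi_2,HV_x)=\dist(X_2+Y_2,\CC(X-Y))\ge\dist(X_2+Y_2,\CC(X+Y))-C\mu\ge c-C\mu .
\]

\emph{The other frequencies.} Write $o(1)$ for quantities that tend to zero uniformly as $\eps+\Delta^{-1}\to0$. Let $|\nu-x|_N\ge\Delta/2$. By \eqref{eq:scalar} and Lemma~\ref{lem:elem},
\[
|\ip{Hy}{Hz}|\le o(1)\|y\|\|z\|\qquad\text{for } y\in\spn(e,e',e''),\ z\in V_\nu .
\]
The same holds with any $x_i$ in place of $x$. Since $\lambda(x_i)\ge\frac34$, the spaces $HV_{x_i}$ are almost orthogonal.

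Take $M=He_\nu$. The inner products of $He$ and $X+Y$ with $M$ are $o(1)$, and that of $X_2+Y_2$ is $o(1)+O(\mu)$. By \eqref{eq:prod}, the products $\ip XM\ip YM$ and $\ip{X_2}M\ip{Y_2}M$ are $o(1)$. The identity $(p-q)^2=(p+q)^2-4pq$ now gives
\[
\ip{He_\nu}{\Xi_1}=o(1),\qquad\ip{He_\nu}{\Xi_2}=o(1)+O(\mu).
\]
As functions of $\nu\in\mathbb R$, these inner products are bounded and have type $\pi$. By \eqref{eq:bern} with $\ell=\Delta/2$, their derivatives at $x_2,\dots,x_r$ obey the same estimates. So do, therefore, the projections of $\Xi_1$ and $\Xi_2$ onto $HV_{x_i}$ for $i\ge2$. Hence
\[
\dist(\Xi_1,HV_s)\ge\mu-o(1),\qquad\dist(\Xi_2,HV_s)\ge c-C\mu-o(1).
\]
For small $\eps$ and large $\Delta$, the larger of these distances is bounded below by a positive constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:slow}]
(a) Take any $\eps>(\sup_s\cE_\infty(s))^{1/2}$. It suffices to find $s$ with $1-\rho_s\le C\eps$, and we may assume that $\eps$ is small.

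The $\W$-adjoint $\Pi_s^\dagger$ of $\Pi_s$ is a projector with range $GV_s$. For $y\in V_s$ we thus have $(I-P_s)Gy=(\Pi_s^\dagger-P_s)Gy$. By Lemma~\ref{lem:lin}, $\dist(Gy,V_s)\le C\eps\|Gy\|$.

Given $x$, choose two signals in $\cS$ that share only the frequency $x$ and together use the frequencies $x+j\Delta$, $0\le j\le2r-2$. For $y\in V_x$ we obtain
\[
Gy=z_0+z_1+O(\eps\|Gy\|)=\tilde z_0+z_2+O(\eps\|Gy\|).
\]
Here $z_0,\tilde z_0\in V_x$, while $z_1$ and $z_2$ lie in the spaces of the remaining frequencies of the two signals. Almost orthogonality gives $\|z_1\|\le C\|z_0-\tilde z_0+z_1-z_2\|\le C\eps\|Gy\|$. Hence $\dist(Gy,V_x)\le C\eps\|Gy\|$.

By Lemma~\ref{lem:scalar}, a multiple of $G$ is $C\eps$-scalar, with $\lambda(x_*)\ge1-C\eps$ at some point $x_*$. For small $\eps$, we have $\lambda\ge\frac34$ at the points $x_*+j\Delta$, $0\le j<r$. Lemma~\ref{lem:slow} applies to a signal with these frequencies.

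(b) The operator $G/N$ is $C\eps$-scalar with profile $\lambda\equiv1$. For small $\eps$, Lemma~\ref{lem:slow} applies to every $s\in\cS$. For other $\eps$ the claim is trivial.
\end{proof}

\section{Construction of positive definite matrices $\A$ and $\B$ with $\A\ast\B\approx\W$}

\subsection{Weights with a uniform rate of convergence}

As in \cite{GiZ15,ZG17}, our weights are obtained by adding a small positive definite matrix to a singular one. The next lemma measures the effect of this addition. For a probability vector $\beta\in\mathbb R^K$, put $\B_\beta=\diag(\beta)+\I/K$.

\begin{lemma}\label{lem:gap}
Let $L=\lfloor N/2\rfloor$. In the norm given by $(\I/L,\B_\beta)$, for all $\beta$, $s\in\cS$ and $y\in\CC^N$,
\[
\dist(Hy,T_s)\ge c\,\dist(Hy,HV_s).
\]
\end{lemma}

\begin{proof}
For large $\Delta$, the vectors $u_{x_i}$ are almost orthogonal in the Euclidean sense. The same is true of the $v_{x_i}$, and of the restrictions of the $u_{x_i}$ to the middle third of the indices.

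We first prove the inequality for the norm $\|\cdot\|_0$ given by $(\I/L,\I/K)$. Here
\[
\|Hy\|_0^2=\sum_nw_n^0|y_n|^2,\qquad w_n^0=\min(n+1,L,N-n)/(LK).
\]
Suppose that no $\Delta_0$ and $c$ work. Then there is a sequence of examples with $\Delta,N\to\infty$, $\|Hy\|_0=1$, $Hy\perp HV_s$ and $\dist_0(Hy,T_s)\to0$.

Fix $i$, and regard the vector $y\bar e_{x_i}$ as a step function on $N$ equal subintervals of $(0,2)$. Along a subsequence, it converges weakly in $L^2$ on compact subintervals to a function $\phi$.

Let $\chi_1,\chi_2$ be real smooth functions with compact support in $(0,1)$. Multiply the entries of $u_{x_i}$ by $\chi_1'(j/L)$ and those of $v_{x_i}$ by $\chi_2'(l/K)$. The resulting vectors are asymptotically orthogonal to $\cU$ and $\cV$. For the frequency $x_i$ this holds because $\int\chi_1'=\int\chi_2'=0$; for the others it follows by summation by parts. Their tensor product is thus asymptotically orthogonal to $T_s$, and hence to $Hy$. In the limit, $\int\phi\cdot(\chi_1\ast\chi_2)''=0$. Letting $\chi_2$ tend to a point mass, we find that $\phi''=0$ as a distribution, so $\phi$ is affine.

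The relation $Hy\perp HV_{x_i}$ gives in the limit
\[
\int_0^2\min(\tau,2-\tau)\,\tau^j\phi(\tau)\,d\tau=0,\qquad j=0,1.
\]
The passage to the limit is valid because, by the Cauchy--Schwarz inequality, the $\eta$-neighbourhoods of the endpoints contribute $O(\eta+N^{-1})$. Hence $\phi=0$.

Let $\kappa_l$ be the mean of the entries $l,\dots,l+L-1$ of $y\bar e_{x_i}$. By weak convergence, $\kappa_l\to0$ uniformly for $l/K$ in compact subsets of $(0,1)$. The Cauchy--Schwarz inequality gives $|\kappa_l|^2\le C\log\big(eK/\min(l+1,K-l)\big)$. Therefore $K^{-1}\sum_l|\kappa_l|^2\to0$. This says that the projection of $Hy$ onto $u_{x_i}\otimes\CC^K$ tends to zero. The same argument applies to $\CC^L\otimes v_{x_i}$, and to every $i$. Thus $P_{T_s}Hy\to0$, which is a contradiction.

We now include $\beta$. Let $d=\dist(Hy,T_s)$, and let $\Xi\in T_s$ attain this distance. By the first part, we may subtract an element of $V_s$ from $y$ and assume that $\|Hy\|_0\le Cd$.

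Let $Q$ be the orthogonal projector of $\CC^L$ onto $\cU^\perp$, and measure vectors of $\CC^L$ with the weight $\I/L$. We have $Q\Xi=\sum_ih_i\otimes v_{x_i}$ for some $h_i$, and $\|Q\Xi\|_0\le Cd$. Hence $\|h_i\|\le Cd$. The entries of $v_{x_i}$ have modulus one and $\tr\B_\beta=2$. So $\|Q\Xi\|\le Cd$, and then $\|QHy\|\le Cd$.

For each column $h$ of $Hy$, the middle third of $h$ has norm at most $C\|Hy\|_0$. On $\cU$, the norm of the middle third is equivalent to the full norm. Therefore $\|h\|\le C(\|Qh\|+d)$. Squaring and summing with the weights $\B_\beta$ gives $\|Hy\|\le Cd$.
\end{proof}

\subsection{Deconvolution with exponentially small error}

\begin{theorem}\label{th:deconv}
Under the assumptions of Section~\ref{sec:model}, let $N$ be even and $e^{-cN}\le\eps\le\frac12$. Then $\W$ has an $\eps$-deconvolution $(\A,\B)$ by real positive definite matrices, with $L=N/2$, such that $1-\rho_s\ge c\eps$ for every $s\in\cS$.
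\end{theorem}

By Theorem~\ref{th:slow}(b), the order of $1-\rho_s$ cannot be improved at any signal of $\cS$.

\begin{proof}
Let $c_j$ be the Fourier coefficients of $\log f$. The function
\[
\exp\Big(-\tfrac14c_0-\tfrac12\sum_{j\ge1}c_j\zeta^j\Big)
\]
is analytic in a disc of radius greater than $1$, and its modulus on the unit circle is $f^{-1/4}$. Let $\mathsf b$ be its Taylor polynomial of degree $L$, and put $\tilde{\mathsf b}(\zeta)=\zeta^L\mathsf b(1/\zeta)$. For large $N$, the polynomial $\mathsf b$ has no zeros in the closed unit disc. On the circle, $|\mathsf b|^{-4}=f\cdot(1+O(e^{-c'N}))$ for some $c'>0$.

Let $\W_1$ be the inverse $N\times N$ covariance matrix for the density $|\mathsf b|^{-4}$. As a quadratic form, it equals $\W$ up to a factor $1+O(e^{-c'N})$. By \eqref{eq:CD} with $\mathsf a=\mathsf b^2$, the generating function of $\W_1$ is
\begin{equation}\label{eq:squares}
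\frac{\mathsf b(\zeta)\mathsf b(\eta)-\tilde{\mathsf b}(\zeta)\tilde{\mathsf b}(\eta)}{1-\zeta\eta}\cdot
\big(\mathsf b(\zeta)\mathsf b(\eta)+\tilde{\mathsf b}(\zeta)\tilde{\mathsf b}(\eta)\big).
\end{equation}
The first factor generates the inverse $L\times L$ covariance matrix for the density $|\mathsf b|^{-2}\approx\sqrt f$. We take this matrix as $\A$; it satisfies $c\I\preceq\A\preceq C\I$.

Let $\mathbf b,\tilde{\mathbf b}\in\mathbb R^{L+1}$ be the coefficient vectors of $\mathsf b$ and $\tilde{\mathsf b}$. With $\beta=(\frac12,0,\dots,0,\frac12)^\top$, put
\[
\B=\mathbf b\mathbf b^\top+\tilde{\mathbf b}\tilde{\mathbf b}^\top+c''\eps\,\B_\beta .
\]
Then $\A\ast\B=\W_1+c''\eps\,\A\ast\B_\beta$. The matrix $\I\ast\B_\beta$ is diagonal, with entries in $[\frac12,\frac32]$. By \eqref{eq:norm}, $0\preceq\A\ast\B_\beta\preceq C\I$. So $(\A,\B)$ is an $\eps$-deconvolution when $c''$ is a small constant and $\eps\ge e^{-c'N/2}$.

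Finally, Lemma~\ref{lem:gap} gives
\[
\dist^2_{\A,\B}(Hy,T_s)\ge c\eps\dist^2_{\I,\B_\beta}(Hy,T_s)\ge c\eps\dist^2_{\I,\B_\beta}(Hy,HV_s)\ge c\eps\dist^2_{\A,\B}(Hy,HV_s).
\]
By \eqref{eq:gap}, $1-\rho_s\ge c\eps$.
\end{proof}

\begin{remark}
Formula \eqref{eq:squares} is an instance of the known factorization of kernels under composition of Blaschke products; see, for example, \cite{AJLM}. With $\mathsf b(\zeta)=1-a\zeta$, $0<|a|<1$, it gives an exact deconvolution into tridiagonal non-negative definite matrices for the stationary AR(2) model with coefficients $2a,-a^2$ and even $N$. This case is missing from \cite[Theorem 3]{GZ}, which we do not use.
\end{remark}

\section{The best accuracy attainable in $k$ iterations}

Define
\[
\cE_k^*=\inf_{L,\A,\B}\ \sup_{s\in\cS}\ \cE_k(s),
\]
where the infimum is over all windows with $\min(L,K)>r$ and all Hermitian positive definite weights.

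\begin{theorem}\label{th:law}
Under the assumptions of Section~\ref{sec:model}, for every $k\ge1$,
\[
\cE_k^*\ge c\,\frac{\log^2(k+1)}{k^2}.
\]
If $k\le\sqrt N$, or if $N$ is even and $k\le e^{cN}$, then also
\[
\cE_k^*\le C\,\frac{\log^2(k+1)}{k^2},
\]
and this bound is achieved by real weights with $L=\lfloor N/2\rfloor$.
\end{theorem}

\begin{proof}
\emph{The lower bound.} Fix the weights and write $\sup_s\cE_k(s)=\delta^2$. We may assume that $\delta\le\frac12$. With respect to $V_s$ and its $\W$-orthogonal complement,
\[
R_s^k=\begin{pmatrix}I&E_1\\0&E_2\end{pmatrix},\qquad\|E_1\|_\HS^2+\|E_2\|_\HS^2\le\delta^2 .
\]
The number $\rho_s^k$ is an eigenvalue of $E_2$, so $\rho_s\le\delta^{1/k}$. The off-diagonal block of $\Pi_s=\lim_jR_s^{jk}$ is $E_1(I-E_2)^{-1}$, so $\cE_\infty(s)\le4\delta^2$. Theorem~\ref{th:slow}(a) now gives
\[
1-\delta^{1/k}\le C\delta .
\]
Thus $\delta>0$ and $\min\{1,k^{-1}\log(1/\delta)\}\le C\delta$. If $\delta\ge(k+1)^{-1/2}$, the required bound is immediate. Otherwise $\log(1/\delta)\ge\frac12\log(k+1)$, and again $\delta\ge c\log(k+1)/k$.

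\emph{The upper bound for $k\le\sqrt N$.} Let $\eps=\min\{\eps_0,\,C_1\log(k+1)/k\}$, where $\eps_0$ is a small constant and $C_1\ge2$ is a large one. Then $\eps^2N\ge1$. Put $m=\lceil\eps^2N\rceil$, and let $\beta$ be the uniform distribution on the first $m$ and the last $m$ of the $K$ indices. Take
\[
\A=\I/L,\qquad\B=\diag(\beta)+\eps\I/K .
\]
Since $\eps\B_\beta\preceq\B\preceq\B_\beta$, Lemma~\ref{lem:gap} gives $1-\rho_s\ge c\eps$.

Write $\A\ast\B=\diag(w_n)$. Then
\[
c\eps N^{-2}\min(n+1,N-n)\le w_n\le C/N,
\]
and $Nw_n=1+O(\eps)$ for all but $O(m)$ indices. Put $D=\diag(Nw_n)$. By the first estimate of Lemma~\ref{lem:elem}, $\|(D-I)y\|\le C\eps\|y\|$ for $y\in V_s$. Let $P$ be the Euclidean orthogonal projector onto $V_s$. Then \eqref{eq:proj} gives $\|\Pi_s-P\|_\HS\le C\eps$.

Similarly, \eqref{eq:proj} with $D=\W$ and the last estimate of Lemma~\ref{lem:elem} give $\|P_s-P\|_\HS\le CN^{-1/2}\le C\eps$. This is the classical efficiency of least squares in harmonic regression \cite{GR}. Hence
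\begin{equation}\label{eq:limit}
\|\Pi_s-P_s\|_\HS\le C\eps .
\end{equation}

It remains to bound $R_s^k-\Pi_s$ without losing a factor that depends on $N$. We have
\[
P_{T_s}M=P_\cU M+MP_\cV^\top-P_\cU MP_\cV^\top,
\]
where $P_\cU$ and $P_\cV$ are the orthogonal projectors for $\A$ and $\B$. The entries of $P_\cU$ are $O(1/N)$. The $\B$-Gram matrix of the $v_{x_i}$ is at least $c\eps\I$, and the entries of $\B$ are $O(\eps^{-2}/N)$. So the entries of $P_\cV$ are $O(\eps^{-3}/N)$.

The trajectory matrix of a coordinate vector has at most one non-zero entry in each row and each column. For diagonal weights, $P_\cH$ takes weighted averages along antidiagonals. Therefore the entries $R_{nn'}$ of $R_s$ are $O(\eps^{-3}/N)$.

Self-adjointness gives $w_n|R_{nn'}|=w_{n'}|R_{n'n}|$. So $|R_{nn'}|^2/w_{n'}$ is at most $C\eps^{-6}N^{-2}/\max(w_n,w_{n'})$, and
\[
\frac1N\sum_{n,n'}\frac{|R_{nn'}|^2}{w_{n'}}\le\frac C{\eps^6N^3}\Big(\sum_nw_n^{-1/2}\Big)^2\le C\eps^{-7}.
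\]
The left side is the squared Hilbert--Schmidt norm of $R_s$ as a map from $(\CC^N,\|H\cdot\|)$ to $(\CC^N,\|\cdot\|)$. Also $\|Hy\|\le C\|y\|$, and $R_s^k-\Pi_s=R_s(R_s^{k-1}-\Pi_s)$. Together with \eqref{eq:limit}, this gives
\[
\cE_k(s)^{1/2}\le C\eps+C\eps^{-7/2}e^{-c\eps k}.
\]
If $\eps=C_1\log(k+1)/k$ and $C_1$ is large, the second term is at most $C/k$. If $\eps=\eps_0$, then $k$ is bounded and the claim follows as well.

\emph{The upper bound for even $N$ and $\sqrt N<k\le e^{cN}$.} Use the weights of Theorem~\ref{th:deconv} with $\eps=C_1\log(k+1)/k$. Apply \eqref{eq:proj} in the inner product $\ip\cdot\cdot_\W$ with $D=\Sig(\A\ast\B)$. This again gives \eqref{eq:limit}. The norms defined by $\A\ast\B$ and $\W$ are equivalent, so for large $C_1$
\[
\|R_s^k-\Pi_s\|_\HS\le C\sqrt N\,e^{-c\eps k}\le C/k .\qedhere
\]
\end{proof}

\begin{remark}
For real weights and a real signal, $R_s$ is a real matrix, and $\rho_s$ and $\cE_k(s)$ describe the usual real algorithm. Thus Theorem~\ref{th:slow}(b), Theorem~\ref{th:deconv} and the upper bound of Theorem~\ref{th:law} apply to each real sum of sinusoids in $\cS$. Theorem~\ref{th:slow}(a) and the lower bound of Theorem~\ref{th:law} take the worst case over complex signals. We have not proved them with $\cS$ restricted to real signals.
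\end{remark}

\section{Conclusion}

We have studied weighted Cadzow iterations for well-separated undamped complex harmonics in small stationary noise with a positive analytic spectral density. In this setting, the lack of an exact deconvolution costs very little accuracy: for large even $N$, the matrix $\Sig^{-1}$ is a convolution of two positive definite matrices up to an exponentially small error. The cost lies in the speed, because any $\eps$-deconvolution has local contraction factor at least $1-C\eps$.

Theorem~\ref{th:law} gives the resulting balance. For small $\delta$ and sufficiently long series, the best weights need of the order of $\delta^{-1/2}\log(1/\delta)$ iterations to come within a factor $1+\delta$ of the Cram\'er--Rao bound uniformly over the signals. In particular, no fixed choice of window and weights makes SSA, or any bounded number of Cadzow iterations, uniformly asymptotically efficient on this class.

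The lower bound concerns weights that are chosen before the data are seen and kept throughout the iterations. It does not cover adaptive weights or accelerated iterations. The upper bound for odd $N$ and $k>\sqrt N$ also remains open.

\end{document}
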